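# Paying for Parallelism: Tight Bounds for Batched Attacks on Linear Boundaries Under Cost Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

When queries labelled as the source class cost $c$ times more than the others, a decision-based attack can save by sampling beyond the decision boundary. This is the idea of AGREST, the gradient estimator of Salmani, Abdollahpoorrostam and Moosavi-Dezfooli. The right overshoot, however, depends on an angle that the attacker does not know. We determine what this uncertainty costs when queries are submitted in batches. Consider a linear boundary in dimension $d$, a known boundary point, and an angle whose squared tangent is known within a factor of two. The task is to estimate, to constant cosine similarity, the part of the gradient orthogonal to the current perturbation. For every fixed number $r$ of batches, we prove that the optimal worst-case expected cost is

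$$\Theta\!\left(\frac{c\,d}{\log(1+c)}+c\,d^{2/(r+1)}\right).$$

Thus a single batch gains only a constant factor from asymmetry. Even with unlimited free low-cost queries, one, two and three batches need on the order of $d$, $d^{2/3}$ and $d^{1/2}$ high-cost queries. The lower bound covers all randomized attacks and allows a free exact boundary search after each batch. A self-calibrating variant of AGREST attains it.

## 1 Introduction

Decision-based attacks construct adversarial examples from predicted labels alone [1]. Several of the most efficient ones alternate between a Monte Carlo estimate of the boundary normal and a search along a path [2–4]. The estimation step uses most of the queries. Since its probes do not depend on one another, they can all be submitted together.

Debenedetti et al. [5] observed that a query flagged by a moderation system is far more expensive than one that passes. They argued informally that Monte Carlo estimation is hard to make stealthy without prior knowledge of the boundary, and used sequential line searches instead. Further background is given in App. A.

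Salmani et al. [6] brought Monte Carlo estimation back. Their estimator, AGREST, moves the sampling region to the low-cost side by an *overshoot*, which they optimize under local linearity. The optimal value depends on the angle $\alpha$ between the current perturbation and the normal. Since $\alpha$ is hidden, they predict it with a heuristic schedule, and they check the accumulated cost after every mini-batch. Their analysis does not say how much feedback is needed, and it gives no lower bound. Feedback matters because verdicts may be delayed, and a submitted batch cannot be withdrawn. This leads to the following question:

> **Q:** How much can ***any*** attack gain from cost asymmetry if it knows the angle only ***approximately*** and receives feedback only $r$ times?

In this work, we answer the question for linear boundaries and expected cost, up to factors polynomial in $r$.

First, we show that the number of high-cost labels in one batch calibrates the overshoot of the next. A batch with $K$ such labels lets the attacker extract about $\sqrt K$ times more from each high-cost label in the following batch. We call the method **C**alibrated **O**vershooting (CO).

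Second, we show that no query design calibrates faster. Counting transcripts cannot prove this, because a single high-cost label in a large batch can carry arbitrarily many bits. We instead replace the whole attack by a small number of exact measurements of a Gaussian vector.

Our contributions, all within this model, are the following:

- We prove what is, to our knowledge, the first lower bound trading rounds of feedback against high-cost queries in decision-based attacks. It holds for any number of low-cost queries (Thm. 2).
- We give a matching estimator that needs an interval for $\alpha$ but no schedule (Thm. 1).
- We determine the joint dependence of the optimal cost on dimension, cost ratio, angle uncertainty and target cosine, for cosines between $10\sqrt{r/(d-1)}$ and $0.9$ (Thm. 3).

## 2 Problem statement

**An insight into overshooting.** Suppose that Gaussian probes are centred $s\ge1$ standard deviations beyond a flat boundary. Every high-cost probe has a component of at least $s$ along the normal. It is therefore worth about $s^2$ ordinary probes, and the attacker can afford $s^2\approx\ln c$.

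However, a relative error $\eta$ in $s^2$ changes the probability of a high-cost label by a factor $\exp(\Theta(\eta s^2))$. A sequential attacker can tolerate this by stopping when the budget runs out. If low-cost queries are free, it can even take $s$ enormous and stop at the first high-cost label. An attacker who commits to a batch has no such protection.

**General formulation.** As in the analysis of [6], the attacker knows a source point $\mathbf x^\star$ and a boundary point $\mathbf x_0$ in $\mathbb R^d$, and the boundary is linear. Let $R=\|\mathbf x_0-\mathbf x^\star\|$ and $\mathbf e=(\mathbf x_0-\mathbf x^\star)/R$. Identify $\mathbf e^\perp$ with $\mathbb R^n$, where $n=d-1\ge2$. The normal is proportional to $\mathbf e+w$ for an unknown $w\in\mathbb R^n$ with $\|w\|=\tan\alpha$. Every query can be written as $\mathbf x_0+\omega\mathbf e-u$, and

$$\text{the query }(u,\omega)\text{ is high-cost}\iff\langle u,w\rangle>\omega .$$

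Scaling $(u,\omega)$ by a positive number preserves the label, so all queries can be placed arbitrarily close to $\mathbf x_0$.

The attacker is told that $v_0\le\tan^2\alpha\le(1+\eta)v_0$, where $v_0>0$ and $0<\eta\le1$. After rescaling $u$, this means

$$w\in W_\eta=\{w:1\le\|w\|^2\le1+\eta\}.$$

An **$r$-round attack** is a randomized algorithm that repeats two steps $r$ times:

1. It submits a finite batch of queries and receives all their labels.
2. It chooses a vector $u$ and learns $\langle u,w\rangle$ exactly, at no cost.

Step 2 reveals the boundary in one new direction. It therefore covers the planar searches in an iteration of HSJA, GeoDA or CGBA [2–4], however many sequential queries they use. A stopping test inside step 1 counts as feedback, so each mini-batch of the AGREST loop is a separate round.

The attack outputs a unit vector $U$, and $\theta$ denotes the angle between $U$ and $w$. We measure cost in units of one high-cost query:

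$$\text{normalized cost}=Q_{\rm high}+Q_{\rm low}/c,\qquad 1\le c\le\infty .$$

For finite $c$, this is the total cost of [6] divided by $c$. Let $\mathcal C(r,c,\eta,\rho)$ be the infimum of the worst-case expected normalized cost on $W_\eta$. The infimum is over $r$-round attacks that achieve $\cos\theta\ge\rho$ with probability at least $2/3$ for every $w\in W_\eta$. We write $\bar\Phi$ for the standard Gaussian upper tail and $C$ for absolute constants.

## 3 Proposed method and its optimality

### 3.1 Calibrated Overshooting (CO)

**How can we choose the overshoot without a schedule?** CO keeps an estimate $v_j$ of $\|w\|^2$. It sizes each batch so that $K$ high-cost labels are expected if the estimate is right, and corrects the estimate from the observed count. The count has relative error about $K^{-1/2}$, so the squared overshoot can grow by a factor of order $\sqrt K$ per round.

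> **Algorithm 1: CO**
>
> **Require:** $r$, $c$, $\eta$, and $K\ge10^5r$.
>
> 1. Set $b=\sqrt{K/(10^5r)}$ and $v_1=1+\eta$.
> 2. For $j=1,\dots,r$:
>    - Set $s_j=\min\{\ln(ec),\,b^{j-1}/\eta\}^{1/2}$.
>    - Draw a Poisson number, with mean $K/\bar\Phi(s_j)$, of independent probes $u\sim\mathcal N(0,I_n)$.
>    - Submit the queries $(u,s_j\sqrt{v_j})$. Let $Q_j$ be the number of high-cost labels.
>    - Define $\mu_j(v)=K\,\bar\Phi(s_j\sqrt{v_j/v})/\bar\Phi(s_j)$. Let $v_{j+1}$ be the point of $[1,1+\eta]$ where $\mu_j$ is closest to $\max\{Q_j,K/10\}$.
> 3. **Return** the normalized sum of the high-cost probes of round $r$, or any unit vector if there are none.

**Theorem 1 (Cost and Accuracy of CO).** *For every $w\in W_\eta$, CO has expected normalized cost at most $20rK$. With probability at least $0.89$, it achieves $\theta<\pi/2$ and*

$$\cot^2\theta\ \ge\ \frac{K}{200\,n}\,\min\left\{\ln(ec),\ \frac1\eta\Big(\frac K{10^5r}\Big)^{(r-1)/2}\right\}.$$

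CO does not use the free searches. All proofs are in App. B.

### 3.2 Optimality

**Can another design calibrate faster?** The factor $\sqrt K$ comes from the Poisson noise of independent probes. One might hope to remove this noise with a structured design, or by using which queries were flagged. Our main result rules this out.

**Theorem 2 (Lower Bound for Batched Attacks).** *Let $1\le k\le n/(Cr^{20})$. Suppose that an $r$-round attack makes at most $k$ high-cost queries in expectation for every $w\in W_\eta$. Then, for some $w\in W_\eta$, with probability at least $0.9$,*

$$\cot^2\theta\ \le\ \frac{(Cr^{20}k)^{(r+1)/2}}{\eta\,n}.$$

For fixed $r$ and $c=\infty$, the two theorems give $\cot^2\theta=\Theta(k^{(r+1)/2}/(\eta n))$ for all budgets from a large constant to a small multiple of $n$.

The proof reveals a Gaussian perturbation of $w$ gradually, and measures a direction exactly when a query threshold comes close. About $k$ measurements suffice per round. They determine the remaining variance only to relative accuracy $k^{-1/2}$, so the next batch must also be affordable under a slightly larger variance. This keeps the number of close thresholds small in the next round too.

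**What is the optimal total cost?** Adding a counting argument gives the answer for every cost ratio.

**Theorem 3 (Optimal Cost).** *Let $r\ge1$, $1\le c\le\infty$, $0<\eta\le1$ and $10\sqrt{r/n}\le\rho\le0.9$. Then*

$$\frac{\Xi}{Cr^{20}}\le\mathcal C(r,c,\eta,\rho)\le Cr^2\,\Xi,\qquad \Xi=1+\frac{\rho^2n}{\ln(ec)}+(\eta\rho^2n)^{2/(r+1)} .$$

The same rate governs the search for an adversarial example.

**Corollary 1 (Cost of a Complete Attack).** *Fix $r$, let $n\ge900r$, and suppose that $v_0\le\tan^2\alpha\le2v_0$ for a known $v_0\ge8$. Consider $r$-round attacks that must output, with probability $2/3$, a low-cost point of $\mathbb R^d$ within twice the minimal distance from $\mathbf x^\star$. Their optimal worst-case expected normalized cost is $\Theta(d/\ln(ec)+d^{2/(r+1)})$.*

## 4 Comparisons

Table 1 evaluates Thm. 3. The *gain* is the factor by which the normalized cost falls below its value $\Theta(\rho^2n)$ at $c=1$.

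**Table 1.** Order of the optimal normalized cost for $\eta=1$, constant $\rho\le0.9$ and fixed $r$.

| Rounds | $c=d^{\Theta(1)}$ | $c=\infty$ | Gain is $\Theta(\ln(ec))$ exactly when |
|---|---|---|---|
| $1$ | $d$ | $d$ | $\ln c=O(1)$ |
| $2$ | $d/\ln d$ | $d^{2/3}$ | $\ln c=O(d^{1/3})$ |
| $3$ | $d/\ln d$ | $d^{1/2}$ | $\ln c=O(d^{1/2})$ |
| $r\ge2$ | $d/\ln d$ | $d^{2/(r+1)}$ | $\ln c=O(d^{(r-1)/(r+1)})$ |

**Comparison to AGREST.** The best gain of a single batch is $\Theta(\min\{\ln(ec),1/\eta,\rho^2n\})$. This limits every choice of probes, weights and overshoot, including the fixed-sample estimator optimized in [6, Thm. 3]. An angle prediction that is reliable only within a constant factor therefore yields only a constant gain. At constant $\rho$, one more batch restores the logarithmic gain for all $c\le\exp(d^{1/3})$.

**Comparison to stealthy attacks.** The line-search estimator of [5] spends a high-cost query on each directional measurement, so it needs order $d$ of them for constant cosine. Two rounds of CO need order $d^{2/3}$, at the price of $\exp(O(d^{1/3}))$ low-cost queries. For $c=\infty$, $\eta=1$ and constant $\rho\le0.9$, Thm. 3 also shows that $\Theta(\log d/\log\log d)$ rounds are necessary and sufficient for polylogarithmically many high-cost queries.

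## 5 Conclusion and outlook

For batched attacks on a linear boundary, calibrating the overshoot has an unavoidable cost, and CO pays it optimally for every fixed number of rounds. Our results assume exact linearity, real-valued queries and an angle interval known in advance. The lower bound concerns expected cost, the criterion analysed in [6], and does not cover budgets that hold only with constant probability. The constants are large, and we make no empirical claim about neural networks. Natural next steps are to close the polynomial gap in $r$ and to treat curved boundaries at finite resolution.

## References

[1] W. Brendel, J. Rauber, M. Bethge. Decision-based adversarial attacks: Reliable attacks against black-box machine learning models. ICLR, 2018.

[2] J. Chen, M. Jordan, M. Wainwright. HopSkipJumpAttack: A query-efficient decision-based attack. IEEE S&P, 2020.

[3] A. Rahmati, S.-M. Moosavi-Dezfooli, P. Frossard, H. Dai. GeoDA: A geometric framework for black-box adversarial attacks. CVPR, 2020.

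[4] M. F. Reza, A. Rahmati, T. Wu, H. Dai. CGBA: Curvature-aware geometric black-box attack. ICCV, 2023.

[5] E. Debenedetti, N. Carlini, F. Tramèr. Evading black-box classifiers without breaking eggs. arXiv:2306.02895.

[6] M. Salmani, A. Abdollahpoorrostam, S.-M. Moosavi-Dezfooli. Rewriting the budget: A general framework for black-box attacks under cost asymmetry. arXiv:2506.06933.

[7] D. Lowd, C. Meek. Adversarial learning. KDD, 2005.

[8] B. Nelson et al. Near-optimal evasion of convex-inducing classifiers. arXiv:1003.2751.

[9] G. Głuch, R. Urbanke. Query complexity of adversarial attacks. arXiv:2010.01039.

[10] K. Knudson, R. Saab, R. Ward. One-bit compressive sensing with norm estimation. IEEE Trans. Inf. Theory, 2016.

[11] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. arXiv:1407.8246.

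[12] A. Kipnis, J. Duchi. Mean estimation from one-bit measurements. arXiv:1901.03403.

[13] I. Lau, J. Scarlett. Non-adaptive 1-bit mean estimation: Minimax rates and the sample-interval tradeoff. arXiv:2609.08564.

[14] R. Venkataramanan, T. Sarkar, S. Tatikonda. Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. IEEE Trans. Inf. Theory, 2014.

[15] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

[16] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. SIAM J. Comput., 2015.

## A Related work

**Decision-based attacks and asymmetric costs.** Lowd and Meek [7] gave query algorithms for evading linear classifiers. The lower bounds of Nelson et al. [8] and of Głuch and Urbanke [9] count all queries, so they do not constrain an attack whose low-cost queries are free. The closest works are [5], which introduced the cost model, and [6], from which we take overshooting. The case $r=1$ of Thm. 2 makes the informal obstacle in [5, Sec. IV-B] precise.

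**One-bit estimation.** Knudson et al. [10] estimate a norm by inverting a Gaussian threshold frequency, which is the basic step of our calibration. The value of adaptivity in one-bit measurements is studied in [11–13], where both answers have the same price. The correlation of an extreme Gaussian codeword with its target is also the basis of the encoder in [14].

**Techniques.** Our gradual revelation is in the spirit of stochastic localization [15]. Removing a direction when a constraint comes close is borrowed from the edge walk of Lovett and Meka [16]. The last step for Thm. 2 is a score argument of Cramér–Rao type, and the counting step for Thm. 3 is standard.

## B Proofs

We use the Mills bounds $x\le\varphi(x)/\bar\Phi(x)\le x+1/x$ for $x>0$, where $\varphi$ is the Gaussian density. They imply that $e^{x^2/2}\bar\Phi(x)$ decreases on $[0,\infty)$, and that $\bar\Phi(x)\ge e^{-x^2}/6$ for $x\ge1$. Attacks are measurable and are extended arbitrarily to impossible histories. The *seed* is the attack's internal randomness.

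### Proof of Thm. 1

Write $\mu_j=\mu_j(\|w\|^2)$, $\tilde Q_j=\max\{Q_j,K/10\}$ and $A=\lceil6b\rceil\le7b$. Given the past, $Q_j$ is Poisson with mean $\mu_j$. Since $s_j\ge1$, the Mills bounds give

$$\frac{s_j^2}4\le\frac{d\ln\mu_j(v)}{d\ln v}\le\frac{3s_j^2}2\qquad(1\le v\le1+\eta).$$

The value $\mu_j(v_{j+1})$ lies between $\mu_j$ and $\tilde Q_j$. Also $\mu_{j+1}(v_{j+1})=K$ and $s_{j+1}^2\le bs_j^2$. Integrating the derivative bounds between $v_{j+1}$ and $\|w\|^2$ therefore gives

$$\mu_{j+1}/K=(\mu_j/\tilde Q_j)^{t}\quad\text{for some }t\in[0,A].\tag{1}$$

In the first round, $s_1^2\le1/\eta$ gives $K/5\le Ke^{-3/2}\le\mu_1\le K$.

*Cost.* A Poisson variable $Q$ with mean $\mu$ satisfies $\mathbb E[1/((Q+1)\cdots(Q+A))]\le\mu^{-A}$. Moreover,

$$(Q_j+1)\cdots(Q_j+A)\le\tilde Q_j^A\,e^{10A^2/K}\le2\tilde Q_j^A .$$

Hence $\mathbb E(\mu_j/\tilde Q_j)^A\le2$, and (1) gives $\mathbb E\mu_{j+1}\le3K$. For finite $c$, each batch has expected size at most $6Ke^{s_j^2}\le17Kc$. The expected normalized cost is thus at most $20rK$.

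*Accuracy.* Suppose that $\mu_j\ge K/5$. By Chebyshev's inequality, $|Q_j-\mu_j|\le\mu_j/(2A)$ except with probability $20A^2/K\le0.01/r$. In that case $Q_j\ge K/10$, and (1) gives $\mu_{j+1}\ge Ke^{-1/2}\ge K/5$. So $Q_r\ge K/10$ with probability at least $0.99$.

The final sum has component at least $Q_rs_r/\sqrt2$ along $w$. Given the labels, its orthogonal part is $\mathcal N(0,Q_rI_{n-1})$, whose squared norm is at most $10Q_rn$ with probability at least $0.9$. Then $\cot^2\theta\ge Q_rs_r^2/(20n)\ge Ks_r^2/(200n)$. $\blacksquare$

### Proof of Thm. 2

We first fix parameters and prove five lemmas. For a large absolute constant $C_0$, set

$$\delta=\frac1{100r},\qquad F=C_0r^{10}k,\qquad\Lambda=\ln F,$$

$$V_1=\frac\eta{1600n},\qquad\sigma_j=\delta^4V_j,\qquad V_{j+1}=\frac{\delta\,\sigma_j}{\sqrt F}.$$

Both $V_j$ and $\sigma_j$ denote variances. Taking $C$ much larger than $C_0$ makes $n/(rF)$ exceed any required absolute constant.

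**The observer.** Draw $y$ uniformly from the unit sphere, independently of the seed. An *observer* holds a centre $p$, a subspace $E$ and a variance $\sigma$, initially $(y,y^\perp,\sigma_1)$. Fix $\Delta\ge0$. In the *$\Delta$-run*, it makes a bounded number of moves of two kinds:

- **Measure** a unit vector $a\in E$. Draw $X\sim\mathcal N(0,\sigma+\Delta)$, add $Xa$ to $p$, and replace $E$ by $E\cap a^\perp$.
- **Descend** to $0<\sigma'\le\sigma$. Add a draw from $\mathcal N(0,(\sigma-\sigma')I_E)$ to $p$, and replace $\sigma$ by $\sigma'$.

Its *view* consists of $y$, the seed and the draws so far. Moves are chosen from the view by a rule that does not depend on $\Delta$. After the last move, $w$ is defined as $p$ plus a draw from $\mathcal N(0,(\sigma+\Delta)I_E)$, which is not part of the view. We write $a_i$ and $X_i$ for the direction and outcome of the $i$-th measurement, and $t_i$ for the value of $\sigma$ at that time.

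**Lemma 1 (Gaussian Splitting).** *At any stopping time of the $\Delta$-run, $w-p\sim\mathcal N(0,(\sigma+\Delta)I_E)$ given the view. In particular, $(y,w)$ is independent of the seed. The views up to that time satisfy*

$$D_{\rm KL}(0\text{-run}\,\|\,\Delta\text{-run})\le\frac{\Delta^2}4\,\mathbb E_0\sum_it_i^{-2}.$$

*Proof.* Each move splits the stated Gaussian into two independent parts, so the first claim follows by backward induction. Descents have the same conditional law in both runs. A measurement contributes $\frac12(\ln(1+x)-\frac x{1+x})\le x^2/4$, where $x=\Delta/t_i$. The chain rule completes the proof. $\blacksquare$

For a seminorm $N$ on $E$ and $G\sim\mathcal N(0,I_E)$, define

$$\operatorname{size}(N)=\mathbb EN(G)+\Lambda\max_{\|z\|\le1}N(z).$$

The size of a maximum of seminorms is at most the sum of their sizes. By Jensen's inequality, restricting to a subspace increases neither term. Empty maxima are zero.

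**Lemma 2 (Size from Measure).** *If $\mathbb P(N(\sqrt v\,G)\le1)\ge1/2$, then $\mathbb EN(G)\le3/\sqrt v$ and $\operatorname{size}(N)\le3\Lambda/\sqrt v$.*

*Proof.* Let $\ell=\max_{\|z\|\le1}N(z)$, and assume $\ell>0$. The seminorm dominates the absolute value of a linear functional of norm $\ell$. Hence $1/2\le\sqrt{2/\pi}/(\ell\sqrt v)$, so $\ell\sqrt v\le2$. By the Gaussian Poincaré inequality, $N(\sqrt vG)$ has standard deviation at most $2$. It has a median at most $1$, so its mean is at most $3$. $\blacksquare$

A query $(u,\omega)$ is *live* if the projection $u_E$ of $u$ onto $E$ is nonzero. Its *direction* and *distance* in the current state are

$$a=u_E/\|u_E\|,\qquad D=(\omega-\langle u,p\rangle)/\|u_E\| .$$

For $z\in E$, the query is high-cost at $p+z$ exactly when $\langle a,z\rangle>D$. A query that is not live has a constant label on $p+E$.

**Lemma 3 (Near and Far Queries).** *Let $Z\sim\mathcal N(0,VI_E)$ and $\sqrt V\operatorname{size}(N)\le1/20$. Suppose that a finite family of live queries satisfies*

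$$f:=\sum\mathbb P\big(\langle a,Z\rangle>D,\ N(Z)\le1\big)\le F.\tag{2}$$

*Call a query near if $D\le\Lambda\sqrt V$, and far otherwise. Let $N_{\rm far}(z)=\max_{\rm far}|\langle a,z\rangle|/D$. Then*

$$\sum_{\rm near}\bar\Phi(D/\sqrt V)\le2F,\qquad\mathbb EN_{\rm far}(G)\le\frac6{\sqrt V},\qquad\operatorname{size}(N_{\rm far})\le\frac{6\Lambda}{\sqrt V}.$$

*Proof.* For one query, split $Z=\xi a+Z^\perp$ into independent parts. Since $\mathbb EN(Z^\perp)\le1/20$, we have $N(Z^\perp)\le1/2$ with probability at least $0.9$. Also $N(\xi a)\le1/2$ whenever $|\xi|\le10\Lambda\sqrt V$. The term of a near query in (2) is therefore at least

$$0.9\big(\bar\Phi(D/\sqrt V)-2\bar\Phi(10\Lambda)\big)\ge\tfrac12\bar\Phi(D/\sqrt V).$$

This proves the first claim.

For a far query, let $Y\sim\mathcal N(0,\frac V4I_E)$. Beyond $D$, the density of $\langle a,Z\rangle$ is at least $\frac12e^{3\Lambda^2/2}$ times that of $\langle a,Y\rangle$. In addition, $Z^\perp$ has the law of $Y^\perp$ plus an independent copy of $\frac{\sqrt3}2Z^\perp$. That copy has seminorm at most $1/2$ with probability at least $0.9$. Integrating over the coordinate along $a$ gives

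$$\mathbb P(\langle a,Z\rangle>D,\,N(Z)\le1)\ge0.45\,e^{3\Lambda^2/2}\,\mathbb P(\langle a,Y\rangle>D,\,N(Y)\le\tfrac12).$$

By symmetry and a union bound,

$$\mathbb P(N_{\rm far}(Y)>1)\le\mathbb P(N(Y)>\tfrac12)+5Fe^{-3\Lambda^2/2}\le\tfrac1{20}+5Fe^{-3\Lambda^2/2}\le\tfrac12 .$$

Now apply Lemma 2 with $v=V/4$. $\blacksquare$

**Decoding the near queries.** Let $h$ be the least integer with $100^h\ge F^{1/4}$. Starting at variance $\sigma$, the observer runs phases $\ell=0,\dots,h$, with phase $\ell$ at variance $t=\sigma/100^\ell$. While some live near query has $D\le10\sqrt t$, it measures that query's direction. When none remains, it descends to $t/100$, unless $\ell=h$.

The set of near queries stays fixed, while directions and distances are recomputed after each move. Each measurement lowers $\dim E$, so the procedure ends. At the end, put

$$t_*=\sigma/100^h,\qquad\Psi_*=\sum_{\text{live near}}2\bar\Phi\big(D/(10\sqrt{t_*})\big).$$

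**Lemma 4 (Cost of Decoding).** *Suppose that initially $\sum_{\rm near}\bar\Phi(D/\sqrt V)\le2F$, with $V\ge100\sigma$. In the $0$-run, given the initial view, the decoding satisfies*

$$\mathbb E\sum_i(\sigma/t_i)^2\le17F,\qquad\mathbb E\Psi_*\le4F^{-1/4}.$$

*Proof.* Let $\psi(m,T)$ be the probability that the maximum of standard Brownian motion on $[0,T]$ is at least $m$. For $T>0$ it equals $\min\{1,2\bar\Phi(m/\sqrt T)\}$. The Markov property gives

$$\mathbb E\,\psi(m-\xi,T_2)\le\psi(m,T)\quad\text{if }\xi\sim\mathcal N(0,T_1)\text{ and }T_1+T_2\le T.\tag{3}$$

Define the potential

$$\Psi(v)=\sum_{\text{live near}}\psi\big(\omega-\langle u,p\rangle,\ v\|u_E\|^2\big).$$

In phase $\ell$, let $\Psi_\ell$ and $\Psi'_\ell$ be the values of $\Psi(100t)$ before and after the measurements, and let $M_\ell$ be the number of measurements. Since $\psi$ increases with $T$, we have $\Psi_0\le4F$.

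Measuring $a$ perturbs a query's margin $\omega-\langle u,p\rangle$ with variance $t\langle u,a\rangle^2$, and lowers $\|u_E\|^2$ by $\langle u,a\rangle^2$. By (3), no term of $\Psi(100t)$ increases in expectation. The measured query ceases to be live, and its term was at least $2\bar\Phi(1)>1/4$. Hence

$$\mathbb E[M_\ell/4+\Psi'_\ell]\le\mathbb E\Psi_\ell .$$

After the measurements, every live near query has $x=D/(10\sqrt t)>1$. Thus $\bar\Phi(\sqrt{50}\,x)\le e^{-49/2}\bar\Phi(x)$, which gives $\Psi(2t)\le100^{-5}\Psi'_\ell$. The descent has variance less than $t$, and the next phase uses $\Psi(t)$. So (3) gives $\mathbb E\Psi_{\ell+1}\le100^{-5}\,\mathbb E\Psi'_\ell$.

It follows that $\mathbb EM_\ell\le16F\cdot100^{-5\ell}$, and $\sum_\ell100^{2\ell}\,\mathbb EM_\ell\le17F$. Finally, $\mathbb E\Psi_*=\mathbb E\Psi'_h\le4F\cdot100^{-5h}\le4F^{-1/4}$. $\blacksquare$

Let $U$ be the output of the attack when it is run on $w$ with the given seed.

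**Lemma 5 (Simulation).** *There is an observer that works in $r$ rounds, ends at variance $\sigma_{r+1}$, and computes a unit vector $U'$ from its view, such that in the $0$-run:*

1. *With probability at least $0.94$, both $w\in W_\eta$ and $U'=U$.*
2. *The measurements of round $j$ satisfy $\mathbb E\sum_i(\sigma_j/t_i)^2\le18F$.*

*Proof.* The observer runs the attack and supplies its answers. At the start of round $j$, its variance is $\sigma_j$, and it holds a seminorm $N$ on $E$ satisfying the following invariant.

> **(I)** We have $\sqrt{V_j}\operatorname{size}(N)\le1/20$. Whenever $z\in E$ and $N(z)\le1$, the point $p+z$ lies in $W_\eta$ and agrees with all answers supplied so far.

Initially, take $N(z)=\|z\|/\sqrt\eta$. Its size is at most $2\sqrt{n/\eta}$, and $\|y+z\|^2=1+\|z\|^2$, so (I) holds. Round $j$ starts at centre $p$ and has four steps.

- **(a)** Test (2), with $V=V_j$, on the live queries of the new batch. If it holds, define the near queries, the far queries and $N_{\rm far}$ by Lemma 3.
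- **(b)** Decode the near queries, reaching a centre $q$. Answer "low-cost" to the far queries, and give every other query its label at $q$. In this state, define $N_{\rm near}(z)=\max_{\text{live near}}|\langle a,z\rangle|/D$.
- **(c)** When the attack requests $\langle u,w\rangle$, measure $u_E/\|u_E\|$ if $u_E\neq0$, and return the inner product of $u$ with the resulting centre. Descend to $\sigma_{j+1}$, reaching a centre $p'$.
- **(d)** Test that $N(p'-p)$, $N_{\rm far}(p'-p)$, $N_{\rm near}(p'-q)$ and $\Psi_*$ are all at most $1/2$.

If any test fails, the observer descends to $\sigma_{r+1}$ and stops with an arbitrary $U'$. Otherwise, $U'$ is the simulated output after round $r$.

Claim 2 follows from Lemma 4, since the measurement in (c) adds at most $100^{2h}\le10^4\sqrt F\le F$.

*The invariant persists.* Let $N'=2\max\{N,N_{\rm far},N_{\rm near}\}$ on the new subspace, and suppose that $N'(z)\le1$. By (d), both $N$ and $N_{\rm far}$ are at most $1$ at $p'+z-p$, and $N_{\rm near}$ is at most $1$ at $p'+z-q$. So $p'+z$ lies in $W_\eta$ and agrees with the earlier answers. The far queries, and the near queries that were live at $q$, are low-cost there, as answered. All other new answers are constant on the remaining affine subspace.

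Since $\Psi_*\le1/2$, a union bound lets us apply Lemma 2 to $N_{\rm near}$ with $v=100t_*\ge\sigma_jF^{-1/4}$. Together with Lemma 3, this gives $\operatorname{size}(N')\le7\Lambda F^{1/8}/\sqrt{\sigma_j}$. Therefore

$$\sqrt{V_{j+1}}\operatorname{size}(N')\le7\Lambda F^{-1/8}\le1/20 .$$

This argument is deterministic, so (I) holds in every $\Delta$-run as long as the tests pass.

*Test (a) rarely fails.* Take $\Delta=V_j-\sigma_j$. At the start of round $j$ in the $\Delta$-run, $w-p$ has the law of $Z$ in (2). If $N(w-p)\le1$, then $w\in W_\eta$, and the true attack on $w$ submits the same batch. Since $w$ is independent of the seed, the budget assumption gives

$$\mathbb E_\Delta\big[f\cdot\mathbf 1\{\text{round }j\text{ is reached}\}\big]\le k .$$

The test thus fails in the $\Delta$-run with probability at most $k/F\le\delta$.

For $j=1$, the views in the two runs have the same law. For $j>1$, Lemma 1 and claim 2 bound the divergence of the views before round $j$ by

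$$\frac{V_j^2}4\sum_{l<j}\frac{18F}{\sigma_l^2}\le\frac{5FV_j^2}{\sigma_{j-1}^2}=5\delta^2 .$$

By Pinsker's inequality, test (a) fails in the $0$-run with probability at most $3\delta$.

*Test (d) rarely fails.* The vector $p'-p$ is a conditional mean of $w-p$. At the start of the round, $w-p\sim\mathcal N(0,\sigma_jI_E)$. Jensen's inequality and Lemma 3 give

$$\mathbb E\,(N+N_{\rm far})(p'-p)\le6.05\sqrt{\sigma_j/V_j}=6.05\,\delta^2 .$$

So the first two conditions fail with probability at most $\delta$.

Given the view after (b), $p'-q$ is a centred Gaussian with covariance at most $t_*I$. By a union bound, the third condition fails with conditional probability at most $\Psi_*$. The last two conditions therefore fail with probability at most $3\,\mathbb E\Psi_*\le12F^{-1/4}\le\delta$.

After round $r$, (I) and Markov's inequality give $N(w-p)\le1$ except with probability $\delta$. In that case $w\in W_\eta$ and $U'=U$. The total failure probability is at most $(5r+1)\delta\le0.06$. $\blacksquare$

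We now complete the proof of the theorem.

**A score vector.** Work in the $0$-run of Lemma 5, with final centre $p$. Write $\tau=\sigma_{r+1}$, $z=w-y$ and $Z=w-p$. With fresh standard Gaussians $\gamma_i$, define

$$\Gamma=\frac Z\tau+\sum_i\Big(\frac{X_i}{t_i}+\sqrt{\tfrac1\tau-\tfrac1{t_i}}\,\gamma_i\Big)a_i .$$

Since $F\ge\delta^{-10}$, we have $1/\tau\le F/\sigma_r$. We describe $\Gamma$ in two ways.

First, given the final view, $\Gamma$ has mean $\sum_iX_ia_i/t_i$ and covariance at most $I/\tau$. The $a_i$ are orthonormal. By Lemma 5, every unit vector $A'$ determined by the view satisfies

$$\mathbb E\langle A',\Gamma\rangle^2\le\mathbb E\sum_i\frac1{t_i}+\frac1\tau\le\frac{20F}{\sigma_r}.\tag{4}$$

Second, consider any state $(p,E,\sigma)$ of the run. Given the past, $(w-p,\Gamma_E)$ is a centred Gaussian pair with covariances $\sigma I_E$ and $I_E/\tau$, and cross-covariance $I_E$. This holds in the final state, and both moves preserve it under backward induction. Applied to the initial state, it gives

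$$\Gamma=z/\sigma_1+\xi,\qquad\xi\sim\mathcal N\big(0,(1/\tau-1/\sigma_1)I_{y^\perp}\big)\ \text{ given }y,\ z\text{ and the seed}.$$

Since $\langle z,w\rangle=\|z\|^2$, we can write $z=(\|z\|^2/\|w\|^2)w+z^\perp$ with $z^\perp\perp w$. By rotation invariance, $z^\perp$ has a uniform direction in $w^\perp$ given $w$ and the seed. Thus

$$\Gamma=\beta w+\nu,\qquad\beta=\frac{\|z\|^2}{\sigma_1\|w\|^2},\qquad\nu=\frac{z^\perp}{\sigma_1}+\xi .$$

Every unit vector $A$ determined by $w$ and the seed satisfies

$$\mathbb E\langle A,\nu\rangle^2\le\frac{\mathbb E\|z\|^2}{\sigma_1^2(n-1)}+\frac1\tau-\frac1{\sigma_1}=\frac1\tau\le\frac F{\sigma_r}.\tag{5}$$

**Comparing the two descriptions.** Let $L=50\sqrt{F/\sigma_r}$. Let $\Pi$ and $\Pi'$ be the projections onto $U^\perp$ and $U'^\perp$. Apply Markov's inequality to (4) for the directions of $U'$ and $\Pi'p$, and to (5) for the directions of $U$ and $\Pi w$. The four inner products are at most $L$ in absolute value, except with total probability $0.02$.

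The expected number of measurements is at most $18rF$, so $\dim E\ge0.98n$ except with probability $0.01$. Chi-square concentration and Lemma 5 now show that, with probability at least $0.9$, we have $w\in W_\eta$, $U=U'$, and

$$|\langle U,\Gamma\rangle|,\ |\langle U,\nu\rangle|\le L,\qquad|\langle\Pi p,\Gamma\rangle|\le L\|\Pi p\|,\qquad|\langle\Pi w,\nu\rangle|\le L\|\Pi w\|,$$

$$\|z\|^2/\sigma_1,\ \ \|Z\|^2/\tau\ \in\ [0.9n,\,1.1n].$$

On this event, $\beta\|w\|\ge0.6n$ and $\beta\|w\|\,|\cos\theta|=|\langle U,\Gamma-\nu\rangle|\le2L$. If $\sin^2\theta\ge1/2$, this gives $|\cot\theta|\le10L/n$.

Suppose instead that $\sin^2\theta<1/2$. Since $\langle Z,\Gamma\rangle=\|Z\|^2/\tau$, we have

$$\langle\Pi Z,\Gamma\rangle=\langle Z,\Gamma\rangle-\langle U,Z\rangle\langle U,\Gamma\rangle\ge0.9n-L\|Z\| .$$

Since $Z=w-p$, we also have

$$\langle\Pi Z,\Gamma\rangle\le\beta\|\Pi w\|^2+L\|\Pi w\|+L\|\Pi p\|\le0.55n+2L\|\Pi w\|+L\|Z\| .$$

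Here $L\|Z\|\le50\sqrt{1.1nF}\le0.025n$ and $\|\Pi w\|\le\sqrt2\sin\theta$. Hence $0.3n\le2\sqrt2\,L\sin\theta$, and again $|\cot\theta|\le10L/n$.

Substituting $\sigma_r=\frac{\delta^4\eta}{1600n}(\delta^5/\sqrt F)^{r-1}$ gives

$$\cot^2\theta\le\frac{100L^2}{n^2}=\frac{4\cdot10^8\,\delta^{1-5r}F^{(r+1)/2}}{\eta n}\le\frac{(Cr^{20}k)^{(r+1)/2}}{\eta n}.$$

Because $w$ is independent of the seed, this holds with probability at least $0.9$ for some fixed $w\in W_\eta$. $\blacksquare$

### Proof of Thm. 3

*Upper bound.* Apply Thm. 1 with

$$K=1200\rho^2n/\ln(ec)+10^5r\big(1+(\eta\rho^2n)^{2/(r+1)}\big).$$

It gives $\theta<\pi/2$ and $\cot^2\theta\ge6\rho^2\ge\rho^2/(1-\rho^2)$, at expected normalized cost at most $20rK\le Cr^2\Xi$.

*Lower bound.* Consider a successful attack with expected normalized cost at most $\kappa$, and draw $w$ uniformly from the unit sphere. Fix the seed and a set $H$ of query positions. Run the attack with the labels forced to be high-cost exactly on $H$, while answering the searches truthfully.

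The output lies in the span of $r+1$ adaptively chosen orthonormal vectors. By rotation invariance, the coordinates of $w$ along them have the law of $(w_1,\dots,w_{r+1})$. Multiply $w$ by an independent $\chi_n$ variable, whose square is at least $n/2$ with probability at least $1/2$. Since $\rho^2n\ge100r$, the forced run satisfies

$$\mathbb P(\cos\theta\ge\rho)\le2\,\mathbb P(\chi^2_{r+1}\ge\rho^2n/2)\le2^{(r+3)/2}e^{-\rho^2n/8}\le e^{-\rho^2n/10}.$$

With probability at least $1/2$, the true run succeeds and has normalized cost at most $10\kappa$. By a union bound, at least $\frac12e^{\rho^2n/10}\ge e^{\rho^2n/20}$ sets $H$ are compatible with this cost. If $10\kappa<1$, only the empty set is compatible. Hence $10\kappa\ge1$.

For finite $c$, a compatible set has at most $10\kappa$ elements among the first $10\kappa c$ positions. There are at most $c^{10\kappa}(1+1/c)^{10\kappa c}\le(ec)^{10\kappa}$ such sets. Hence $\kappa\ge\rho^2n/(200\ln(ec))$.

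Finally, put $k=10\kappa\ge1$. If $k>n/(Cr^{20})$, then $Cr^{20}k\ge(\eta\rho^2n)^{2/(r+1)}$ directly. Otherwise, the event of Thm. 2 intersects the success event, on which $\cot^2\theta\ge\rho^2$, and the same inequality follows. Adding the three bounds proves the theorem. $\blacksquare$

### Proof of Corollary 1

We use the original scale, in which $v_0\le\|w\|^2\le2v_0$. A point $\mathbf x=\mathbf x^\star+t\mathbf e+u$ is low-cost exactly when $t+\langle w,u\rangle\ge R$. The minimal distance is therefore $R/\sqrt{1+\|w\|^2}$.

If $\mathbf x$ is low-cost and $\theta$ is the angle between $u$ and $w$, the Cauchy–Schwarz inequality gives

$$R\le\|\mathbf x-\mathbf x^\star\|\sqrt{1+\|w\|^2\max\{\cos\theta,0\}^2}.$$

A point within twice the minimal distance must then have $u\ne0$, $\cos\theta>0$ and $\cos^2\theta\ge\frac14-\frac3{4\|w\|^2}>\frac19$. The lower bound follows from Thm. 3 with $\rho=1/3$.

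Conversely, use Thm. 3 with $\rho=0.9$, and set $g=0.9\sqrt{v_0}$. On success, $\langle w,U\rangle\ge g$, so

$$\mathbf x=\mathbf x^\star+R\,(\mathbf e+gU)/(1+g^2)$$

is low-cost. Its distance exceeds the minimum by a factor of at most $\sqrt{(1+2v_0)/(1+0.81v_0)}<2$. $\blacksquare$
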